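\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bv}{\mathsf{v}}
\newcommand{\bw}{\mathsf{w}}
\newcommand{\br}{\mathsf{r}}

\title[A reverse isoperimetric inequality for bounded Gauss curvature]{A reverse isoperimetric inequality for convex bodies with Gauss curvature bounded above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve the reverse isoperimetric problem for convex bodies in $\R^n$, $n\geq 3$, whose Gauss curvature is bounded above by a given constant, in the sense of measures. For every admissible value of the surface area, the unique body of least volume is a barrel, bounded by two parallel flat discs and by a hypersurface of revolution of constant Gauss curvature. For the same class we find the sharp lower bound for the inradius in terms of the mean width. As a consequence we obtain a sharp Bonnesen inequality with no curvature assumption: among all convex bodies with given mean width and inradius, a barrel is the unique body of largest volume.
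\end{abstract}

\maketitle

\section{Introduction}

A convex body of given surface area can have arbitrarily small volume, but a bound on its curvature may prevent it from collapsing. The reverse isoperimetric problem asks which body then has the least volume. We write $V(K)$ and $P(K)$ for the volume and the surface area of $K\subset\R^n$, and $\omega_k$ for the volume of the unit ball of $\R^k$.

In the plane, Borisenko and Drach \cite{BD} solved the problem under a lower bound on the curvature. Croce, Fattah and Pisante \cite{CFP} considered a radius of curvature between $\alpha$ and $\beta$, and obtained the sharp inequality
\begin{equation}\label{eq:CFP}
V(K)\geq \frac{\alpha+\beta}{2}\big(P(K)-2\pi\alpha\big)+\pi\alpha^2-(\beta-\alpha)^2\sin\frac{P(K)-2\pi\alpha}{2(\beta-\alpha)} .
\end{equation}
The results known in higher dimension require a bound on each principal curvature. If all the principal radii are at least $\alpha$, Chernov, Drach and Tatarko \cite{CDT} proved that
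\begin{equation}\label{eq:CDT}
V(K)\geq\frac{\alpha P(K)-\omega_n\alpha^n}{n-1},
\end{equation}
with equality for the convex hull of two balls of radius $\alpha$. If all the principal radii are at most $\beta$, the minimizer is the intersection of two balls. This was conjectured by Borisenko and proved by Drach and Tatarko, first for $n=3$ \cite{DT1} and recently for all $n$ \cite{DT2}.

The proof of \eqref{eq:CFP} points to a different problem. In that proof the radius of curvature is a control variable: a density on the circle whose total mass is the perimeter. In $\R^n$ this role belongs to the surface area measure, whose density is the reciprocal of the Gauss curvature. One is thus led to bound the Gauss curvature alone. For $n=3$ this is also the intrinsic form of the question, since the constraint and the area depend only on the metric of the surface.

We solve this problem, in every dimension, when the bound is from above. Let $n\geq3$ and $d=n-1$. We prove that a convex body with Gauss curvature at most $\alpha^{-d}$, in the sense of Definition \ref{def:class}, satisfies
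\begin{equation}\label{eq:main}
V(K)\geq 2\omega_d\,\alpha^d\int_0^{\pi/2}\left(\frac{P(K)-n\omega_n\alpha^d}{2\omega_d}+\alpha^d\sin^d\theta\right)^{1/d}\sin^d\theta\,d\theta .
\end{equation}
Equality holds exactly for the \emph{barrels} of Example \ref{ex:barrel}, whose boundary consists of two parallel flat discs joined by a hypersurface of revolution of constant Gauss curvature. To our knowledge, this is the first solution of the reverse isoperimetric problem in dimension $n\geq 3$ under a curvature bound that controls no single principal curvature.

For $n=2$, both \eqref{eq:CDT} and \eqref{eq:main} reduce to the limit of \eqref{eq:CFP} as $\beta\to\infty$. For $n\geq3$ they differ in kind. Our class is larger than that of \cite{CDT}, and Blaschke's rolling theorem, on which \cite{CDT,DT1,DT2} rely, has no counterpart in it. Its members can be arbitrarily thin, the least volume grows like $P^{1/(n-1)}$ instead of linearly, and the minimizers other than the ball have an unbounded principal curvature. We do not determine the minimizers when a lower bound on the Gauss curvature is imposed; see Corollary \ref{cor:beta} and Remark \ref{rem:beta}.

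Two further sharp results come with \eqref{eq:main}. Theorem \ref{thm:inradius} shows that, in the same class, the barrel has the least inradius for given mean width. Theorem \ref{thm:bonnesen} concerns arbitrary convex bodies and shows that a barrel has the largest volume for given mean width and inradius. In the plane the corresponding statement is Bonnesen's inequality $V\leq rP-\pi r^2$, where $r$ is the inradius. For earlier estimates of this type in higher dimension see \cite{Di,GS,Os}.

Let us describe the proof. The Kneser--S\"uss inequality \cite[\S 8.2]{Sch} says that $V^{d/n}$ is concave as a function of the surface area measure. This settles the centrally symmetric case. In general it only reduces the problem to bodies with at most $n+1$ facets and constant Gauss curvature elsewhere, and these are not explicit. Such bodies appear in the work of Pogorelov \cite{Po} and Kutateladze \cite{Ku} on maximizing the volume for given mean width inside a fixed container; the latter also considers the width in a prescribed direction. We avoid analysing them. Instead we join the ball to $K$ by a segment of surface area measures. Along this path the derivative of the volume is an average of the support function, which we bound from below by taking rotational means about every axis through the Steiner point. It follows that the volume can never fall below that of the barrel. A differential inequality along a different deformation, by inner parallel bodies, was used in \cite{DT1}.

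Other ways of reversing the isoperimetric inequality can be found in \cite{Ba} (up to affine maps) and \cite{HT} (for non-convex curves).

\section{Preliminaries}

Throughout, $n\geq 3$ and $d=n-1$. We denote by $\sigma$ the $d$-dimensional Hausdorff measure on $\Sph$, whose total mass is $n\omega_n$. A finite measure $\mu$ on $\Sph$ is \emph{balanced} if $\int u\,d\mu(u)=0$. We refer to \cite{Sch} for the standard facts recalled below.

\subsection{Convex bodies and bounds on the Gauss curvature}

A convex body is a compact convex set with non-empty interior. Its support function is $h_K(u)=\max_{y\in K}\langle y,u\rangle$ and its inradius is $r(K)$. Its \emph{surface area measure} $S_K$ assigns to a Borel set $E\subset\Sph$ the area of the set of boundary points having an outer normal in $E$. This measure is balanced, it is weakly continuous with respect to Hausdorff convergence, and
\begin{equation}\label{eq:PV}
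P(K)=S_K(\Sph),\qquad nV(K)=\int h_K\,dS_K .
\end{equation}
We also set
\[
W(K)=\int h_K\,d\sigma ,\qquad s(K)=\frac1{\omega_n}\int h_K(u)\,u\,d\sigma(u).
\]
The number $W(K)$ is $n\omega_n/2$ times the mean width. The \emph{Steiner point} $s(K)$ belongs to $K$ and commutes with translations. We call $K$ \emph{centred} if $s(K)=0$.

If $h_K$ is smooth, let $A_K(u)$ be the restriction to $u^\perp$ of the Hessian of its $1$-homogeneous extension. The eigenvalues of $A_K$ are the principal radii of curvature, and $S_K=(\det A_K)\,\sigma$.

\begin{defn}\label{def:class}
For $\alpha>0$, let $\G_\alpha$ be the class of convex bodies $K\subset\R^n$ with $S_K\geq\alpha^d\sigma$. We say that such bodies have \emph{Gauss curvature at most $\alpha^{-d}$}. For $0\leq\alpha<\beta<\infty$, let $\G_{\alpha,\beta}$ be the class of convex bodies with $\alpha^d\sigma\leq S_K\leq\beta^d\sigma$.
\end{defn}

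\begin{remark}
Let $\partial K$ be of class $C^2$, with Gauss map $N$ and Gauss curvature $\kappa$. Then $\sigma(E)$ is the integral of $\kappa$ over $N^{-1}(E)$, and $K\in\G_\alpha$ if and only if $\kappa\leq\alpha^{-d}$ everywhere. The class $\G_\alpha$ also contains every Minkowski sum of a compact convex set and a ball of radius $\alpha$, that is, the class studied in \cite{CDT}. In the plane, $\G_{\alpha,\beta}$ would be the class of $(\alpha,\beta)$-convex bodies of \cite{CFP}.
\end{remark}

We now introduce the extremal bodies. For $n=3$ their curved part is one of the classical surfaces of revolution of constant positive curvature.

\begin{example}[Barrels]\label{ex:barrel}
Fix $e\in\Sph$ and $m\geq0$, and define $c\geq 0$ by $m=2\omega_dc^d$. For $\theta\in(0,\pi)$ put
\[
x_m(\theta)=(c^d+\sin^d\theta)^{1/d},\qquad
\rho_m(\theta)=\Big(\frac{\sin\theta}{x_m(\theta)}\Big)^{d-1},\qquad
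z_m(\theta)=\int_\theta^{\pi/2}\rho_m(\varphi)\sin\varphi\,d\varphi ,
\]
and extend these functions continuously to $[0,\pi]$. Then $x_m'=\rho_m\cos\theta$ and $z_m'=-\rho_m\sin\theta$. Hence $(x_m,z_m)$ is a convex arc with outer normal $(\sin\theta,\cos\theta)$ and radius of curvature $\rho_m$. Rotate it about the axis $\R e$, taking $x_m$ as the distance from the axis and $z_m$ as the height, and let $F_m$ be the convex hull of the resulting hypersurface. In particular $F_0$ is the unit ball. An \emph{$\alpha$-barrel} is a body congruent to $\alpha F_m$ for some $m\geq0$. A \emph{barrel} is an $\alpha$-barrel for some $\alpha>0$.

On the curved part of $\partial F_m$ the principal radii are $\rho_m$ and $x_m/\sin\theta$, the latter with multiplicity $d-1$. Their product is $1$. The rest of the boundary consists of two discs of radius $c$, so
\begin{equation}\label{eq:SF}
S_{F_m}=\sigma+\frac m2(\delta_e+\delta_{-e}),\qquad P(F_m)=n\omega_n+m .
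\end{equation}
At angle $\theta$ from $e$ the support function is $p_m=x_m\sin\theta+z_m\cos\theta$. It satisfies $p_m''+p_m=\rho_m$ and $p_m(\pi-\theta)=p_m(\theta)$.

The half-height and the volume of $F_m$ are
\begin{align*}
\br(m)&:=z_m(0)=\int_0^{\pi/2}\frac{\sin^d\theta}{(c^d+\sin^d\theta)^{(d-1)/d}}\,d\theta,\\
\bv(m)&:=2\omega_d\int_0^{\pi/2}x_m^d\,|z_m'|\,d\theta=2\omega_d\int_0^{\pi/2}(c^d+\sin^d\theta)^{1/d}\sin^d\theta\,d\theta .
\end{align*}
The function $\br$ is continuous and positive on $[0,\infty)$, with $\br(0)=1$. It is strictly decreasing because $d\geq2$. Let $\bw(m)=W(F_m)$. Differentiation under the integral sign, and \eqref{eq:PV} combined with \eqref{eq:SF}, give
\begin{equation}\label{eq:model}
\bv'(m)=\frac{\br(m)}{d},\qquad n\bv(m)=\bw(m)+m\,\br(m).
\end{equation}
Thus $\bw'=\br/d-m\br'>0$ for $m>0$. Since $F_m$ contains a disc of radius $c$, the function $\bw$ is unbounded. It is therefore an increasing bijection from $[0,\infty)$ onto $[n\omega_n,\infty)$.
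\end{example}

\subsection{Some consequences of Minkowski's theorems}

We shall use the following classical results. For (i) and (ii) see \cite[Theorems 7.2.1, 8.1.1 and 8.2.2]{Sch}. Part (iii) is due to Nirenberg, Pogorelov, and Cheng and Yau; see \cite{CY}.

\begin{theorem}\label{thm:mink}
\emph{(i)} For convex bodies $K$ and $L$,
\begin{equation}\label{eq:mink}
\int h_L\,dS_K\geq n\,V(K)^{d/n}\,V(L)^{1/n},
\end{equation}
with equality if and only if $K$ and $L$ are homothetic.

\emph{(ii)} A balanced finite measure on $\Sph$ that is not concentrated on a great subsphere is the surface area measure of a convex body, which is unique up to translation.

\emph{(iii)} If this measure has a positive $C^\infty$ density, then the support function of the body is of class $C^\infty$ on $\Sph$.
\end{theorem}

\begin{lemma}\label{lem:compact}
A sequence of centred bodies $K_j\in\G_1$ with bounded surface area has a subsequence converging to a centred body of $\G_1$. If moreover $S_{K_j}\to S_K$ weakly, where $K$ is a centred convex body, then $K_j\to K$.
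\end{lemma}

\begin{proof}
Since $0\in K_j$, for every $y\in K_j$ we have $h_{K_j}\geq\langle y,\cdot\rangle_+$. Hence
\[
\omega_d|y|\leq\int h_{K_j}\,d\sigma\leq\int h_{K_j}\,dS_{K_j}=nV(K_j).
\]
The right-hand side is bounded, by the isoperimetric inequality. By Blaschke's selection theorem a subsequence converges to a compact convex set, whose Steiner point is $0$. Its surface area measure is at least $\sigma$ by weak continuity, so it has non-empty interior. Under the additional assumption, every such limit equals $K$ by Theorem \ref{thm:mink}(ii).
\end{proof}

\begin{lemma}\label{lem:approx}
Every centred $K\in\G_1$ is the limit of centred bodies $K_j\in\G_1$ with smooth support function and $P(K_j)=P(K)$.
\end{lemma}

\begin{proof}
Choose smooth functions $k_j\geq0$ on $[-1,1]$, supported in $[1-1/j,1]$, with $\int k_j(\langle u,u'\rangle)\,d\sigma(u)=1$ for all $u'\in\Sph$. The functions
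\[
f_j(u)=\int k_j(\langle u,u'\rangle)\,dS_K(u')
\]
are smooth and satisfy $f_j\geq1$. The measures $f_j\sigma$ have mass $P(K)$ and converge weakly to $S_K$. They are balanced, because by symmetry $\int u\,k_j(\langle u,u'\rangle)\,d\sigma(u)$ is a fixed multiple of $u'$. It remains to apply Theorem \ref{thm:mink}(ii)--(iii) and Lemma \ref{lem:compact}.
\end{proof}

The next lemma is a differential form of the usual proof of the Kneser--S\"uss inequality.

\begin{lemma}\label{lem:path}
Let $\mu$ be a balanced probability measure on $\Sph$. For $t\geq0$, let $K_t$ be the centred convex body with $S_{K_t}=\sigma+t\mu$. Then $t\mapsto V(K_t)$ is of class $C^1$ on $[0,\infty)$, and its derivative is
\[
\frac1d\int h_{K_t}\,d\mu .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:compact}, $v(t)=V(K_t)$ and $g(t)=\int h_{K_t}\,d\mu$ are continuous. For $t,t'\geq0$, \eqref{eq:PV} and \eqref{eq:mink} give
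\[
nv(t)+(t'-t)g(t)=\int h_{K_t}\,dS_{K_{t'}}\geq n\,v(t')^{d/n}v(t)^{1/n}.
\]
Using this inequality also with $t$ and $t'$ exchanged, we obtain for $t<t'$
\[
\frac{g(t')}{n\,v(t')^{1/n}}\leq\frac{v(t')^{d/n}-v(t)^{d/n}}{t'-t}\leq\frac{g(t)}{n\,v(t)^{1/n}} .
\]
Therefore $(v^{d/n})'=g/(nv^{1/n})$, that is, $v'=g/d$.
\end{proof}

\section{Main results}

\begin{theorem}\label{thm:main}
Let $n\geq3$ and $\alpha>0$. Every $K\in\G_\alpha$ satisfies \eqref{eq:main}, and equality holds if and only if $K$ is an $\alpha$-barrel.
\end{theorem}

\begin{remark}
Equivalently, for every $P_0\geq n\omega_n\alpha^d$, the $\alpha$-barrel of surface area $P_0$ is the unique minimizer of the volume in $\{K\in\G_\alpha: P(K)=P_0\}$, up to rigid motions. For smaller $P_0$ this set is empty. By Lemma \ref{lem:approx}, the inequality cannot be improved for smooth bodies, at any value of the surface area.
\end{remark}

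\begin{theorem}\label{thm:inradius}
Let $n\geq3$, $\alpha>0$ and $K\in\G_\alpha$. There is an $\alpha$-barrel $F$, unique up to congruence, with the same mean width as $K$. The ball with centre $s(K)$ and radius $r(F)$ is contained in $K$. In particular, $r(K)\geq r(F)$.
\end{theorem}

\begin{theorem}\label{thm:bonnesen}
Let $n\geq3$ and let $L\subset\R^n$ be any convex body. There is a barrel $F$, unique up to congruence, with the same mean width and the same inradius as $L$. We have $V(L)\leq V(F)$, with equality if and only if $L$ is congruent to $F$.
\end{theorem}

By scaling, it suffices to prove the first two theorems for $\alpha=1$. Inequality \eqref{eq:main} then reads
\[
V(K)\geq\bv\big(P(K)-n\omega_n\big).
\]
We begin by comparing $K$, in an arbitrary direction, with a barrel that depends on that direction.

\begin{lemma}\label{lem:direction}
Let $K\in\G_1$ be centred and let $e\in\Sph$. For $\theta\in[0,\pi]$, let $p(\theta)$ be the mean value of $h_K$ on $\{u\in\Sph:\langle u,e\rangle=\cos\theta\}$. Then the number $m_e:=2\omega_d\big(p(\pi/2)^d-1\big)$ is non-negative, and
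\begin{gather}
h_K(e)\geq\br(m_e),\label{eq:pole}\\
p(\theta)+p(\pi-\theta)\geq2p_{m_e}(\theta)\qquad\text{for all }\theta\in[0,\pi].\label{eq:profile}
\end{gather}
\end{lemma}

\begin{proof}
All the assertions pass to Hausdorff limits. By Lemma \ref{lem:approx} we may thus assume that $h_K$ is smooth, so that $A_K$ is positive definite and $\det A_K\geq1$.

Let $\overline K$ be the body whose support function is the average of $h_{QK}$ over all orthogonal maps $Q$ fixing $e$. At angle $\theta$ from $e$, this support function equals $p(\theta)$. The form $A_{\overline K}(u)$ is the average of the forms $A_{QK}(u)$. Since $\det^{1/d}$ is concave on positive definite forms, $A_{\overline K}$ is positive definite and $\det A_{\overline K}\geq1$. Set
\[
\rho=p''+p,\qquad x=p\sin\theta+p'\cos\theta,\qquad z=p\cos\theta-p'\sin\theta .
\]
Then $x'=\rho\cos\theta$ and $z'=-\rho\sin\theta$, and $x(0)=p'(0)=0$ by smoothness. The eigenvalues of $A_{\overline K}$ are $\rho$ and $p+p'\cot\theta=x/\sin\theta$, the latter with multiplicity $d-1$. Hence
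\begin{equation}\label{eq:det}
x>0\quad\text{and}\quad\rho\,x^{d-1}\geq\sin^{d-1}\theta\qquad\text{on }(0,\pi).
\end{equation}
It follows that
\[
(x^d-\sin^d\theta)'=d\,\big(\rho\,x^{d-1}-\sin^{d-1}\theta\big)\cos\theta
\]
is non-negative on $(0,\pi/2)$ and non-positive on $(\pi/2,\pi)$. So the maximum of $x^d-\sin^d\theta$ is its value at $\pi/2$, namely $m_e/(2\omega_d)$. Comparing with the value at $0$ gives $m_e\geq0$. Moreover $x\leq x_{m_e}$, and \eqref{eq:det} yields
\begin{equation}\label{eq:rho}
\rho\geq\rho_{m_e}\qquad\text{on }(0,\pi).
\end{equation}

We now prove \eqref{eq:pole}. Integrating by parts and using $s(K)=0$, we get
\[
\int_0^\pi z\sin^{d-1}\theta\,d\theta=n\int_0^\pi p\cos\theta\,\sin^{d-1}\theta\,d\theta=0 .
\]
The same integral vanishes for $z_{m_e}$, which is odd about $\pi/2$. Thus $z-z_{m_e}$ has weighted mean zero, and by \eqref{eq:rho} it is non-increasing. Its value at $0$ is therefore non-negative. Since $z(0)=h_K(e)$ and $z_{m_e}(0)=\br(m_e)$, this is \eqref{eq:pole}.

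Finally, $q=p-p_{m_e}$ satisfies $q(\pi/2)=0$ and $q''+q=\rho-\rho_{m_e}\geq 0$. Consequently
\[
q(\theta)=-q'(\pi/2)\cos\theta+\int_{\pi/2}^\theta(\rho-\rho_{m_e})(\varphi)\sin(\theta-\varphi)\,d\varphi\geq-q'(\pi/2)\cos\theta
\]
on $[0,\pi]$. Adding the inequalities at $\theta$ and $\pi-\theta$ gives \eqref{eq:profile}.
\end{proof}

Since a wider barrel is thinner, the dependence on the direction can be removed.

\begin{lemma}\label{lem:ball}
Let $K\in\G_1$ be centred. There is a unique $\tau=\tau(K)\geq0$ with $\bw(\tau)=W(K)$, and
\begin{equation}\label{eq:ball}
h_K\geq\br(\tau)\qquad\text{on }\Sph .
\end{equation}
If equality holds at a point $e$, then it also holds at $-e$.
\end{lemma}

\begin{proof}
Fix $e\in\Sph$ and keep the notation of Lemma \ref{lem:direction}. By \eqref{eq:profile},
\begin{equation}\label{eq:width}
W(K)-\bw(m_e)=\frac{d\,\omega_d}{2}\int_0^\pi\big(p(\theta)+p(\pi-\theta)-2p_{m_e}(\theta)\big)\sin^{d-1}\theta\,d\theta\geq0 .
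\end{equation}
So $\tau$ is well defined and $\tau\geq m_e$. By \eqref{eq:pole} we obtain $h_K(e)\geq\br(m_e)\geq\br(\tau)$.

If $h_K(e)=\br(\tau)$, then $m_e=\tau$, because $\br$ is strictly decreasing. The integral in \eqref{eq:width} then vanishes, and by continuity \eqref{eq:profile} is an equality for all $\theta$. At $\theta=0$ it reads $h_K(e)+h_K(-e)=2\br(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inradius}]
The body $F_m$ lies in a slab of width $2\br(m)$. By \eqref{eq:ball}, applied to $F_m$ itself, it contains a ball of radius $\br(m)$. Hence
\begin{equation}\label{eq:rF}
r(F_m)=\br(m).
\end{equation}
The theorem now follows from Lemma \ref{lem:ball}, applied to $K-s(K)$.
\end{proof}

Estimate \eqref{eq:ball} involves the mean width, whereas our problem prescribes the surface area. A body of $\G_1$ may well have larger mean width than the barrel of the same area. The next lemma shows that in this case it also has larger volume.

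\begin{lemma}\label{lem:alternative}
Let $K\in\G_1$ be centred, with $P(K)=n\omega_n+m$. If $V(K)\leq\bv(m)$, then $\tau(K)\leq m$, and hence $h_K\geq\br(m)$ on $\Sph$.
\end{lemma}

\begin{proof}
Suppose that $\tau=\tau(K)>m$. The measure $S_K-\sigma$ is non-negative and has mass $m$. By \eqref{eq:PV}, \eqref{eq:ball} and \eqref{eq:model},
\[
nV(K)=W(K)+\int h_K\,d(S_K-\sigma)\geq\bw(\tau)+m\,\br(\tau)=n\bv(\tau)-(\tau-m)\br(\tau).
\]
As $\bv'=\br/d$ is decreasing, we have $\bv(\tau)\geq\bv(m)+(\tau-m)\br(\tau)/d$. Therefore
\[
nV(K)\geq n\bv(m)+\frac{(\tau-m)\br(\tau)}{d}>n\bv(m),
\]
which contradicts the hypothesis. The last assertion follows from \eqref{eq:ball}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $K\in\G_1$ be centred and let $m=P(K)-n\omega_n$. If $m=0$, then $S_K=\sigma$ and $K=F_0$. Assume that $m>0$. Then $\mu=(S_K-\sigma)/m$ is a balanced probability measure. The bodies $K_t$ of Lemma \ref{lem:path} belong to $\G_1$ and satisfy
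\[
K_0=F_0,\qquad K_m=K,\qquad P(K_t)=n\omega_n+t .
\]
The function $D(t)=V(K_t)-\bv(t)$ vanishes at $0$. By Lemma \ref{lem:path} and \eqref{eq:model}, it is of class $C^1$ and
\begin{equation}\label{eq:D}
D'(t)=\frac1d\int\big(h_{K_t}-\br(t)\big)\,d\mu .
\end{equation}
Lemma \ref{lem:alternative} shows that $D'(t)\geq0$ whenever $D(t)\leq0$.

Suppose that $D(t_1)<0$ for some $t_1$, and let $t_0$ be the last zero of $D$ in $[0,t_1]$. On $[t_0,t_1]$ we have $D\leq0$, hence $D'\geq0$. This gives $D(t_1)\geq D(t_0)=0$, a contradiction. Thus $D\geq0$ everywhere, and in particular $V(K)\geq\bv(m)$.

Barrels give equality by Example \ref{ex:barrel}. Conversely, assume that $V(K)=\bv(m)$. Then $D$ attains its minimum at $m$, so $D'(m)=0$. By Lemmata \ref{lem:ball} and \ref{lem:alternative},
\[
h_K\geq\br(\tau(K))\geq\br(m)\qquad\text{on }\Sph.
\]
In view of \eqref{eq:D}, there is $e\in\Sph$ with $h_K(e)=\br(m)$. It follows that $\tau(K)=m$, and by Lemma \ref{lem:ball} that $h_K(-e)=\br(m)$. Let $F_m$ have axis $e$. By \eqref{eq:SF} and \eqref{eq:model},
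\[
\int h_K\,dS_{F_m}=\bw(m)+m\,\br(m)=n\bv(m)=n\,V(F_m)^{d/n}V(K)^{1/n}.
\]
By the equality case of \eqref{eq:mink}, $K$ is homothetic to $F_m$. The two bodies have the same volume, so they are translates of each other.
\end{proof}

We now pass to convex bodies with no curvature constraint.

\begin{proof}[Proof of Theorem \ref{thm:bonnesen}]
The ratio $\br(m)/\bw(m)$ decreases continuously and strictly from $1/(n\omega_n)$ to $0$, and $0<r(L)/W(L)\leq1/(n\omega_n)$. Together with \eqref{eq:rF}, this gives the existence and uniqueness of $F$. After a dilation and a translation, we may assume that
\[
W(L)=\bw(m),\qquad r(L)=\br(m),
\]
and that a largest ball contained in $L$ has its centre at the origin.

Consider the compact set $T=\{u\in\Sph:h_L(u)=r(L)\}$. Its convex hull contains the origin. Otherwise some vector $y$ would satisfy $\langle y,\cdot\rangle<0$ on $T$. Then $h_L-\varepsilon\langle y,\cdot\rangle>r(L)$ on $\Sph$ for small $\varepsilon>0$, and $L$ would contain a larger ball. Hence $T$ carries a balanced probability measure $\mu$.

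Let $K\in\G_1$ be a body with $S_K=\sigma+m\mu$. By \eqref{eq:model}, \eqref{eq:mink} and Theorem \ref{thm:main},
\[
n\bv(m)=W(L)+m\,r(L)=\int h_L\,dS_K\geq n\,V(K)^{d/n}V(L)^{1/n}\geq n\,\bv(m)^{d/n}V(L)^{1/n}.
\]
Thus $V(L)\leq\bv(m)$. If equality holds, then $K$ is congruent to $F_m$, and $L$ is homothetic to $K$ and has the same volume. So $L$ is congruent to $F_m$.
\end{proof}

We conclude with the two-sided classes $\G_{\alpha,\beta}$, which correspond to the setting of \eqref{eq:CFP}.

\begin{corollary}\label{cor:beta}
Let $n\geq 3$, $\alpha>0$ and $P_0>n\omega_n\alpha^d$. Whenever $n\omega_n\beta^d>P_0$, the volume attains its minimum on $\{K\in\G_{\alpha,\beta}:P(K)=P_0\}$. As $\beta\to\infty$, the minimizers converge, up to rigid motions, to the $\alpha$-barrel of surface area $P_0$.
\end{corollary}

\begin{proof}
We may take $\alpha=1$. Let $C_\beta$ be the union of two congruent caps with centres $\pm e$, chosen so that $\sigma+(\beta^d-1)\sigma|_{C_\beta}$ has mass $P_0$. The centred body $E_\beta$ with this surface area measure is admissible. The constraints are closed under Hausdorff limits, so a minimizer exists by Lemma \ref{lem:compact}.

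By the same lemma, $E_\beta$ converges to the barrel of area $P_0$, and every sequence of centred minimizers with $\beta\to\infty$ has a subsequence converging in $\G_1$. The limit has area $P_0$ and volume at most $\lim V(E_\beta)$. By Theorem \ref{thm:main}, it is congruent to that barrel.
\end{proof}

\begin{remark}\label{rem:beta}
The bodies $E_\beta$ are analogues of the planar minimizers of \cite{CFP}, but this two-cap construction does not give the minimizer in every class $\G_{\alpha,\beta}$. Take $n=3$, $\alpha=0$, $\beta=1$ and surface area $4\pi a$, with $0<a<1$. The construction gives the intersection of two unit balls, of volume $\frac{2\pi}{3}a^2(3-a)$. The body of revolution with meridian
\[
\Big(a\cos t,\ \int_0^t\sqrt{1-a^2\sin^2\varphi}\,d\varphi\Big),\qquad |t|\leq\frac\pi2,
\]
also belongs to $\G_{0,1}$ and has the same area. Its volume is at most $\pi^2a^2/2$, which is smaller when $a<3-3\pi/4$. We leave open the determination of the minimizers for finite $\beta$ and $n\geq3$.
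\end{remark}

\begin{thebibliography}{99}

\bibitem{Ba} K. Ball, \emph{Volume ratios and a reverse isoperimetric inequality}, J. London Math. Soc. 44 (1991), 351--359.

\bibitem{BD} A. A. Borisenko and K. D. Drach, \emph{Isoperimetric inequality for curves with curvature bounded below}, Math. Notes 95 (2014), 590--598.

\bibitem{CY} S.-Y. Cheng and S.-T. Yau, \emph{On the regularity of the solution of the $n$-dimensional Minkowski problem}, Comm. Pure Appl. Math. 29 (1976), 495--516.

\bibitem{CDT} R. Chernov, K. Drach and K. Tatarko, \emph{A sausage body is a unique solution for a reverse isoperimetric problem}, Adv. Math. 353 (2019), 431--445.

\bibitem{CFP} G. Croce, Z. Fattah and G. Pisante, \emph{A reverse isoperimetric inequality for planar $(\alpha,\beta)$-convex bodies}, arXiv:2107.14455.

\bibitem{Di} V. I. Diskant, \emph{A generalization of Bonnesen's inequalities}, Soviet Math. Dokl. 14 (1973), 1728--1731.

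\bibitem{DT1} K. Drach and K. Tatarko, \emph{Reverse isoperimetric problems under curvature constraints}, arXiv:2303.02294.

\bibitem{DT2} K. Drach and K. Tatarko, \emph{A complete solution to the reverse isoperimetric problem for $\lambda$-convex bodies}, arXiv:2610.40291.

\bibitem{GS} H. Groemer and R. Schneider, \emph{Stability estimates for some geometric inequalities}, Bull. London Math. Soc. 23 (1991), 67--74.

\bibitem{HT} R. Howard and A. Treibergs, \emph{A reverse isoperimetric inequality, stability and extremal theorems for plane curves with bounded curvature}, Rocky Mountain J. Math. 25 (1995), 635--684.

\bibitem{Ku} S. S. Kutateladze, \emph{Multiobjective problems of convex geometry}, Siberian Math. J. 50 (2009), 887--897.

\bibitem{Os} R. Osserman, \emph{Bonnesen-style isoperimetric inequalities}, Amer. Math. Monthly 86 (1979), 1--29.

\bibitem{Po} A. V. Pogorelov, \emph{Imbedding a ``soap bubble'' into a tetrahedron}, Math. Notes 56 (1994), 824--826.

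\bibitem{Sch} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, second expanded edition, Cambridge University Press, 2014.

\end{thebibliography}

\end{document}
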